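\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}
\newtheorem*{itheorem}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pa}{\mathrm{pa}}
\DeclareMathOperator*{\avg}{avg}

\title{Graph Cuts Compute Perturbed Potts Partition Functions\\ at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\alpha$-expansion algorithm solves MAP inference exactly in any Ferromagnetic Potts Model whose optimum survives a factor-2 perturbation of the edge weights. We ask what remains of this principle when one must sum over labelings. For any fixed number of labels, any graph, and any nonnegative node costs $c$ and weights $w$, we use $\alpha$-expansion to compute in polynomial time a number between the partition functions $Z((1+\eps)c,(2+\eps)w)$ and $Z(c,w)$, up to a factor arbitrarily close to 1. No error term grows with the size of the model. The factor 2 is optimal under the Unique Games Conjecture, and it becomes 1 for two labels. In quasi-polynomial time, the node costs need not be perturbed. The same algorithm draws a sample whose relative entropy from the Gibbs distribution is essentially at most the expected weight of the cut edges. In contrast, sampling from any perturbation by a factor below 3 is NP-hard.
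\end{abstract}

\section{INTRODUCTION}

A Ferromagnetic Potts Model (FPM) consists of a graph $G=(V,E)$ on $n$ nodes, a label set $[k]$ with $k\ge2$, node costs $c(u,i)\ge0$ and edge weights $w_e\ge0$. For a labeling $\sigma\in[k]^V$, let $E_\sigma$ be the set of edges that it cuts. Its energy is
\[
Q(\sigma)=c(\sigma)+w(E_\sigma),\qquad c(\sigma)=\sum_{u\in V}c(u,\sigma_u).
\]
Minimizing $Q$, or MAP inference, is NP-hard. However, the weights of a model are seldom known precisely, so one may settle for conclusions that do not depend on their exact values.

\begin{definition}[$(\beta,\gamma)$-perturbation; \citealp{LSV18}]
Weights $w'$ form a $(\beta,\gamma)$-perturbation of $w$ if $w_e/\beta\le w'_e\le\gamma w_e$ on every edge. An instance is $(\beta,\gamma)$-stable if one labeling is the unique optimum of all these perturbations.
\end{definition}

\citet{LSV18} proved that $\alpha$-expansion solves every $(1,2)$-stable instance. They later showed that on any instance its output is an exact optimum of some $(1,2)$-perturbation \citep{LSV21}. Thus a factor 2 of uncertainty in the weights removes the hardness of MAP inference.

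An FPM is a probability distribution, and MAP inference is only its zero-temperature limit. Learning, model comparison and uncertainty estimates require the partition function and the Gibbs distribution,
\[
Z(c,w)=\sum_{\sigma}e^{-Q(\sigma)},\qquad \mu(\sigma)=\frac{e^{-Q(\sigma)}}{Z(c,w)}.
\]
The temperature is absorbed into $c$ and $w$.

\begin{question}
Does the same uncertainty in the weights make probabilistic inference tractable, on every graph and at every temperature?
\end{question}

\paragraph{Our Results.}
For the partition function the answer is yes, with the same constant (Theorem~\ref{thm:Z}).

\begin{itheorem}
For fixed $k$ and $\eps$, one can compute in polynomial time, to any inverse-polynomial relative error, the partition function of a model obtained by scaling the weights by a factor in $[1,2+\eps]$ and the node costs by a factor in $[1,1+\eps]$. For two labels, both factors lie in $[1,1+\eps]$. In quasi-polynomial time, $k$ may be arbitrary and the node costs are left unchanged.
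\end{itheorem}

The algorithm also produces labelings. Let $\kappa=\E_\mu w(E_\sigma)$ be the expected weight of the cut edges. At zero temperature, \citet{BVZ01} bound the excess energy of $\alpha$-expansion by the cut weight of the optimum. We obtain that bound at all temperatures, with no perturbation of the node costs (Theorem~\ref{thm:KL}).

\begin{itheorem}
For fixed $k$ and $\eps$, one can sample in polynomial time from a distribution $\nu$ with $\KL(\nu\|\mu)\le(1+\eps)\kappa+o(1)$. For two labels the bound is $\eps\kappa+o(1)$.
\end{itheorem}

One might hope to go further and sample exactly from some $(1,2)$-perturbation. Here the analogy with MAP inference fails (Theorem~\ref{thm:hard}).

\begin{itheorem}
For every $\gamma<3$, it is NP-hard to tell an event that is likely under all $(1,\gamma)$-perturbations from one that is unlikely under all of them.
\end{itheorem}

The difficulty in the first two results is that the permitted error can be far smaller than $n$. A long path with edge weight $w$ and no node costs has roughly one cut edge per $e^{w}$ nodes. The algorithm must account for the entropy of the positions of these edges, and it cannot afford a constant loss on a component with no cut edge. We use edge connectivity to split the entropy into two parts. The labels of weakly attached sets of nodes are chosen in a constant number of rounds. All remaining entropy is collected in one step, from noise placed on the edges of a random forest that crosses each cut only sparsely in expectation. Both steps fit into a single larger FPM, on which we run $\alpha$-expansion.

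\section{RELATED WORK}

Perturbation stability is due to \citet{BL12}. The closest work is that of \citet{LSV18,LSV21} described above. Algorithms that solve a perturbation of their input exactly are called certified by \citet{MM20}. These papers all concern optimization.

With two labels and node costs that all favor the same label, $Z$ has a fully polynomial randomized approximation scheme \citep{JS93}. With arbitrary node costs, approximating $Z$ is equivalent to counting independent sets in bipartite graphs (\#BIS) for two labels, and is NP-hard for three or more \citep{GJ07}. \citet{LY26} approximate \#BIS in time $\exp(\widetilde O(n^{1/3}))$. Convex hierarchies give good estimates of $\log Z$ on dense graphs and graphs of low threshold rank \citep{Ris16,JKR19}, and \citet{Nar26} treats low-temperature Potts models without node costs under a threshold rank condition. Our results place no condition on the graph.

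Our construction starts from \citet{HJ12}. They write $\log Z$ as $n$ alternating expectations and maximizations over Gumbel noise, and turn this formula into a MAP problem with exponentially many copies of the variables. We shorten the alternation using random batches. The martingale argument for this step is a form of the pinning lemma \citep{Mon08,RT12}; \citet{AGR24} use random orders and shared noise in a similar way for parallel sampling. The observation that a single round of random weights counts accurately when each chosen element carries much entropy is due to \citet{BS07}. We choose roots as in the source location problem \citep{AIMF02}, and we use tree packings to make cuts sparse in the spirit of \citet{Kar00}. The new ingredients are the noise on forest edges and an analysis that charges the losses to the expected cut weight.

\section{BACKGROUND}

Logarithms are natural, $H$ is entropy and $I$ is mutual information. We write $\partial X$ for the edges leaving $X\subseteq V$, and $\avg$ for a uniform average. Let $\eps,\eta\in(0,1]$ be rational. Put
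\[
N=\frac{nk}{\eta}\Bigl(1+\max_{u,i}c(u,i)+\max_e w_e\Bigr),\qquad
\gamma_k=\begin{cases}1&k=2,\\2&k\ge3.\end{cases}
\]
Running times are expected times and are stated in terms of $N$. As with the usual bound for $\alpha$-expansion, they depend on the magnitudes of the parameters. We use real-valued noise; truncating it to polynomially many bits changes all energies negligibly.

\subsection{$\alpha$-expansion}

An expansion move picks a label and assigns it to an arbitrary set of nodes. The best move is found with $k$ minimum cuts \citep{BVZ01}. For two labels, one minimum cut finds a global optimum. These facts and the next lemma allow node costs of either sign.

\begin{lemma}[\citealp{BVZ01}]\label{lem:exp}
If no expansion move lowers the energy of $f$ by more than $\delta$, then $Q(f)\le c(g)+2w(E_g)+k\delta$ for every labeling $g$.
\end{lemma}

\subsection{Gumbel Noise}

A \emph{Gumbel vector} $\xi\in\mathbb R^k$ has independent Gumbel coordinates with scale 1 and mean 0. For a distribution $p$ on $[k]$, let $\mathcal G(p,\xi)$ be the label maximizing $\log p_i+\xi(i)$. The following facts are standard.

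\begin{lemma}\label{lem:gum}
The label $\mathcal G(p,\xi)$ has law $p$, and $\max_i(\log p_i+\xi(i))$ is a mean-zero Gumbel variable. Moreover,
\[
\E\,\xi(\mathcal G(p,\xi))=H(p),\qquad \Pr[\mathcal G(p,\xi)\ne\mathcal G(p',\xi)]\le\|p-p'\|_1.
\]
\end{lemma}

\subsection{Random Clusters}\label{sec:ES}

Consider an FPM with node costs $c^*$ and weights $tw$. Let $Z^*$ and $\mu^*$ be its partition function and Gibbs distribution, and put $\kappa^*=\E_{\mu^*}w(E_\sigma)$. Let $\mathcal B$ be the law of a set $\omega\subseteq E$ that contains each edge independently with probability $1-e^{-tw_e}$. The coupling of \citet{ES88} is
\begin{equation}\label{eq:ES}
P(\omega,\sigma)=\frac{1}{Z^*}\,e^{-c^*(\sigma)}\,\mathcal B(\omega)\,\mathbf 1[\omega\cap E_\sigma=\emptyset].
\end{equation}
Its marginal on $\sigma$ is $\mu^*$. Given $\omega$, each component $S$ of $(V,\omega)$, called a \emph{cluster}, independently receives one label from the distribution $\pi_S(i)\propto\exp(-\sum_{u\in S}c^*(u,i))$. Let $q_S=1-\max_i\pi_S(i)$. Given $\omega$, each edge of $\partial S$ is cut with probability at least $q_S$. Hence
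\begin{equation}\label{eq:q}
\E\sum_S q_S\,w(\partial S)\le2\kappa^*.
\end{equation}

For any random pair $(\omega,\sigma)$ with $\omega\cap E_\sigma=\emptyset$, let $D(\sigma)=\E\,\KL(\mathrm{law}(\omega\mid\sigma)\,\|\,\mathcal B)$. Then
\begin{equation}\label{eq:D}
D(\sigma)\ge I(\sigma;\omega),\qquad D(\sigma)\ge t\,\E\,w(E_\sigma).
\end{equation}
In the first inequality, the difference is $\KL(\mathrm{law}(\omega)\|\mathcal B)$. The second holds because $\omega$ is confined to an event of $\mathcal B$-probability $e^{-tw(E_\sigma)}$. It is an equality for the pair \eqref{eq:ES}.

\section{$\alpha$-EXPANSION AND THE PARTITION FUNCTION}

This section builds the larger FPM and bounds its energy from both sides. The appendix contains the proofs of all lemmas. The construction has an integer parameter $\ell\ge1$, which determines
\[
\theta=1-\frac{\eps}{12\ell},\qquad K=\Bigl\lceil\log\frac{12\ell}{\eps}\Bigr\rceil,\qquad
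\Lambda=\Bigl\lceil\frac{16K}{\eps}\Bigr\rceil,\qquad T=\Bigl\lceil\bigl(48e^{6\Lambda}/\eps\bigr)^2\Bigr\rceil .
\]
Thus $T=(2\ell/\eps)^{O(1/\eps)}$. From now on $t=\gamma_k+\eps\le3$, so that
\begin{equation}\label{eq:slack}
\theta t\ge\gamma_k+3\eps/4 .
\end{equation}

\begin{lemma}[Roots and Forests]\label{lem:roots}
In polynomial time one can find a set of roots $R\subseteq V$ with these properties.
\begin{enumerate}
\item[(i)] Every nonempty $X\subseteq V\setminus R$ has $w(\partial X)\ge\Lambda$.
\item[(ii)] There are disjoint blocks $C_r\ni r$, for $r\in R$, with $w(\partial C_r)<\Lambda$. A labeling that is not constant on $C_r$ cuts weight at least $\Lambda/2$ inside $C_r$.
\item[(iii)] One can sample a spanning forest $F$ with exactly one root in each tree, such that $\Pr[e\in F]\le2w_e/\Lambda$ for every edge.
\end{enumerate}
\end{lemma}

Let $M$ and $B$ be integers, to be fixed in Lemma~\ref{lem:upper}. We make the following independent random choices.
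\begin{itemize}
\item Each root $r$ gets a uniform batch $j(r)\in[T]$, a table of Gumbel vectors $\xi_r^1,\dots,\xi_r^M$, and a uniformly random map $m_r:[B]\to[M]$.
\item Each $b\in[B]$ gets a forest $F^b$ as in (iii), and a Gumbel vector $\zeta_v^b$ for every $v\notin R$. We write $\pa_b(v)$ for the parent of $v$ in $F^b$.
\end{itemize}

\begin{definition}[Lifted Instance]
A \emph{scenario} is a tuple $a=(a_1,\dots,a_T,b)\in[B]^{T+1}$. It uses a private copy $(v,a)$ of each $v\notin R$. For a root $r$ in batch $j$, it uses the copy $(r,a_1,\dots,a_{j-1},m_r(a_j))$, which other scenarios may share. A labeling $f$ of all the copies thus gives a labeling $f^a\in[k]^V$ in each scenario. Define the reward
\[
\Phi_a(\sigma)=\sum_{r\in R}\xi_r^{m_r(a_{j(r)})}(\sigma_r)
+\sum_{v\notin R}\Bigl(\theta\zeta_v^b(\sigma_v)-\theta\zeta_v^b(\sigma_{\pa_b(v)})-K\,\mathbf 1[\sigma_v\ne\sigma_{\pa_b(v)}]\Bigr).
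\]
The lifted instance has energy $\widehat Q(f)=\avg_a\bigl[Q(f^a)-\Phi_a(f^a)\bigr]$.
\end{definition}

The sharing of copies lets the label of a root depend only on its own noise and on earlier batches. The noise on a forest edge cancels unless that edge is cut. Each noise term is a node cost and each penalty $K$ is a nonnegative edge weight. So the lifted instance is again an FPM, with node costs of either sign.

\begin{algo}\label{alg}
Build the lifted instance. If $k=2$, let $f$ be its optimum. Otherwise, apply expansion moves until none gains more than $\eta/(4k)$, and let $f$ be the result. Return the value $Y=-\widehat Q(f)$, and the labeling $f^a$ of a uniformly random scenario.
\end{algo}

\begin{lemma}[Upper Bound]\label{lem:upper}
There are $M$ and $B$, polynomial in $n,k,T$ and $1/\eta$, such that every fixed function $\psi:[k]^V\to\mathbb R$ satisfies
\[
\E\max_f\avg_a\bigl[\Phi_a(f^a)-\psi(f^a)\bigr]\le\log\sum_\sigma e^{-\psi(\sigma)}+\frac\eta4 .
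\]
\end{lemma}

\begin{lemma}[Lower Bound]\label{lem:lower}
Let $\mu^*$ and $\kappa^*$ be as in Section~\ref{sec:ES}, for any node costs $c^*$. Let $\sigma$ be any random labeling whose restriction $\sigma_R$ has the same law as under $\mu^*$. Then
\[
\E Y\ge H(\sigma)-(1-\theta)H(\sigma\mid\sigma_R)-\E\,c(\sigma)-\Bigl(\gamma_k+\frac\eps4\Bigr)\E\,w(E_\sigma)-\frac{\eps\kappa^*}{4}-\frac\eta4 .
\]
\end{lemma}

It remains to control $H(\sigma\mid\sigma_R)$, which we do with random clusters. Let $\sum'$ denote a sum over the clusters that contain no root. By \eqref{eq:q} and Lemma~\ref{lem:roots}(i),
\begin{equation}\label{eq:rootless}
\E\sum\nolimits' q_S\le2\kappa^*/\Lambda .
\end{equation}
Convexity gives $-\log(1-q)\le2q\log k$ for $0\le q\le1-1/k$. If $\ell=k$, then $\Lambda\ge16(\log k)/\eps$, and therefore
\begin{equation}\label{eq:L}
L:=\E\sum\nolimits'\log\frac1{1-q_S}\le\frac{\eps\kappa^*}{4}.
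\end{equation}

\begin{theorem}\label{thm:Z}
Fix $\eps$. Given any FPM, one can compute a number $\widehat Z$ that, with probability at least $0.9$, satisfies
\begin{enumerate}
\item[(a)] $e^{-\eta}Z\bigl((1+\eps)c,(\gamma_k+\eps)w\bigr)\le\widehat Z\le e^{\eta}Z(c,w)$, in time polynomial in $N$ for fixed $k$;
\item[(b)] $e^{-\eta}Z\bigl(c,(\gamma_k+\eps)w\bigr)\le\widehat Z\le e^{\eta}Z(c,w)$, in time $\exp((\log N)^{O(1/\eps)})$ for arbitrary $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\ell=k$ for (a) and $\ell=\lceil\log(4nk/\eta)\rceil$ for (b). The lifted instance has size $(NT)^{O(T)}$, but it involves only $\mathrm{poly}(N,T)$ Gumbel variables. If $\Xi$ is the largest of their absolute values, every lifted labeling has $|\widehat Q(f)|\le\mathrm{poly}(N,T)(1+\Xi)$. This bounds both the expected number of expansion moves and the variance of $Y$ by $\mathrm{poly}(N,T)$. Let $\log\widehat Z$ be the mean of $Y$ over $\mathrm{poly}(N,T)$ independent runs. By Chebyshev's inequality, it is within $\eta/2$ of $\E Y$ with probability at least $0.9$. The total time is $(NT)^{O(T)}$, as claimed.

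Lemma~\ref{lem:upper} with $\psi=Q$ gives $\E Y\le\log Z(c,w)+\eta/4$, which proves both upper bounds. For the lower bounds, draw $(\omega,\sigma)$ from \eqref{eq:ES}, and put $H_0=\E\sum'H(\pi_S)$. We have $H(\sigma)=\log Z^*+\E\,c^*(\sigma)+t\kappa^*$. By \eqref{eq:D},
\[
H(\sigma\mid\sigma_R)=I(\sigma;\omega\mid\sigma_R)+H(\sigma\mid\omega,\sigma_R)\le I(\sigma;\omega)+H_0\le t\kappa^*+H_0 .
\]
Substituting into Lemma~\ref{lem:lower} and using \eqref{eq:slack} yields
\begin{equation}\label{eq:main}
\E Y\ge\log Z^*+\E[c^*(\sigma)-c(\sigma)]+\frac{\eps\kappa^*}{4}-(1-\theta)H_0-\frac\eta4 .
\end{equation}

For (a), let $c^*=(1+\eps)c$. Node costs are nonnegative, so
\[
\log\frac1{\pi_S(i)}\le\log\frac1{1-q_S}+\sum_{u\in S}c^*(u,i).
\]
Hence $H_0\le L+\E\,c^*(\sigma)$. Since $(1-\theta)(1+\eps)\le\eps$, inequalities \eqref{eq:L} and \eqref{eq:main} give $\E Y\ge\log Z^*-\eta/4$.

For (b), let $c^*=c$. Apply Gibbs' inequality with weight 1 on the mode of $\pi_S$ and weight $e^{-\ell}$ on the other labels. This gives $H(\pi_S)\le\ell q_S+ke^{-\ell}$. By \eqref{eq:rootless}, $H_0\le2\ell\kappa^*/\Lambda+\eta/4$. Thus $(1-\theta)H_0\le\eps\kappa^*/4+\eta/4$, and \eqref{eq:main} gives $\E Y\ge\log Z^*-\eta/2$.
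\end{proof}

By continuity, $\widehat Z$ is within a factor $e^{\eta}$ of the partition function of a model between the two endpoints. In (b), this model is a $(1,\gamma_k+\eps)$-perturbation of the input. The algorithm does not identify the model, and stable comparisons do not need it. If one FPM has a larger partition function than another by a factor above $e^{2\eta}$, however each is perturbed in this range, then the two estimates rank them correctly.

\section{$\alpha$-EXPANSION AND SAMPLING}

Lemma~\ref{lem:upper} holds for every function $\psi$, so it also bounds the entropy of the algorithm's output from below. This yields a guarantee for the returned labeling. Recall that $\kappa=\E_\mu w(E_\sigma)$.

\begin{theorem}\label{thm:KL}
Fix $k$ and $\eps$. Given any FPM, one can sample in time polynomial in $N$ from a distribution $\nu$ with
\[
\KL(\nu\|\mu)\le(\gamma_k-1+\eps)\kappa+\eta .
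\]
One can also compute $\widehat Z$ with $-\eta\le\log Z(c,w)-\log\widehat Z\le(\gamma_k-1+\eps)\kappa+\eta$, with probability at least $0.9$.
\end{theorem}

\begin{proof}
We prove the bounds with $3\eps/2$ in place of $\eps$, which suffices. Run Algorithm~\ref{alg} with $\ell=k$. Let $c^*=c$, and draw $(\omega,\sigma)$ from \eqref{eq:ES}. Obtain $\sigma'$ from $\sigma$ by giving each rootless cluster $S$ the most likely label under $\pi_S$, with a fixed rule for ties. Then $\sigma'_R=\sigma_R$ and $\omega\cap E_{\sigma'}=\emptyset$.

On its support, the law of $(\omega,\sigma')$ is $P(\omega,\sigma')\prod'(1-q_S)^{-1}$. Take logarithms and expectations, and use $D(\sigma')=-H(\omega\mid\sigma')-\E\log\mathcal B(\omega)$. We obtain
\[
H(\sigma')-\E\,c(\sigma')=\log Z^*-L+D(\sigma').
\]
The labeling $\sigma'$ is a function of $\omega$ and $\sigma'_R$. Hence
\[
H(\sigma'\mid\sigma'_R)=I(\sigma';\omega\mid\sigma'_R)\le I(\sigma';\omega)\le D(\sigma').
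\]
Also, $\theta D(\sigma')\ge(\gamma_k+\eps/4)\E\,w(E_{\sigma'})$ by \eqref{eq:D} and \eqref{eq:slack}. Apply Lemma~\ref{lem:lower} to $\sigma'$ and use \eqref{eq:L}:
\[
\E Y\ge\log Z^*-\frac{\eps\kappa^*}{2}-\frac\eta4 .
\]
The function $s\mapsto\log Z(c,sw)$ is convex, with derivative $-\kappa$ at $1$ and $-\kappa^*$ at $t$. So $\kappa^*\le\kappa$ and $\log Z^*\ge\log Z(c,w)-(t-1)\kappa$. Therefore
\begin{equation}\label{eq:val}
\log Z(c,w)-\E Y\le(\gamma_k-1+3\eps/2)\kappa+\eta/4 .
\end{equation}
Averaging independent runs, as in Theorem~\ref{thm:Z}, proves the claim about $\widehat Z$.

Now let $\nu$ be the law of the returned labeling over all the randomness of one run. This is a fixed distribution. Apply Lemma~\ref{lem:upper} to $\psi=-\log((1-\delta)\nu+\delta k^{-n})$ and let $\delta\to0$. The expected reward of the output is then at most $H(\nu)+\eta/4$, so $\E Y\le H(\nu)-\E_\nu Q+\eta/4$. Finally,
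\[
\KL(\nu\|\mu)=\log Z(c,w)+\E_\nu Q-H(\nu)\le\log Z(c,w)-\E Y+\eta/4,
\]
and \eqref{eq:val} completes the proof.
\end{proof}

The theorem gives an approximation ratio for the free energy $\mathcal F=\log Z(c,0)-\log Z(c,w)$, whose first term is an explicit sum over nodes. Convexity gives $\kappa\le\mathcal F$. So, up to an additive $\eta$, we approximate $\mathcal F$ within a factor $2+\eps$. For ferromagnetic Ising models with arbitrary fields, we obtain a polynomial-time approximation scheme.

\section{COUNTEREXAMPLES}

This section rules out three natural strengthenings of our results.

\paragraph{A factor below 2.}
The LP relaxation of MAP inference in FPMs has integrality gap at least $2-2/k$ \citep{KT02}. Under the Unique Games Conjecture, approximating the optimum within any factor below the gap is NP-hard \citep{MNRS08}. A proof of the conjecture has been announced \citep{OAI26}. For $\beta>0$, the quantity $-\beta^{-1}\log Z(\beta c,\beta w)$ is within $(n\log k)/\beta$ of $\min Q$. Taking $\beta$ polynomially large shows that, under the conjecture, no constant below 2 can replace $\gamma_k$ for all $k$ in Theorem~\ref{thm:Z}(a) or Theorem~\ref{thm:KL}, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

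\paragraph{Stability of the MAP labeling.}
Assuming that the MAP labeling is stable does not help in computing $Z(c,w)$ itself. Given any FPM, attach $J$ leaves to each node by edges of weight $\delta\le1/2$. Give each leaf cost $0$ for label 1 and cost $\delta$ for the other labels. If $J\delta>\beta\sum_uc(u,1)$, the new instance is $(\beta,\gamma)$-stable for every $\gamma$, and its optimum is the constant labeling 1.

Summing out a leaf contributes $z=2e^{-\delta}+(k-2)e^{-2\delta}\ge1$, plus $(1-e^{-\delta})^2$ if its neighbor has label 1. So $Z$ is multiplied by $z^{nJ}$ and by a factor in $[1,e^{nJ\delta^2}]$. That factor tends to 1 as $\delta\to0$ with $J\delta$ fixed.

\paragraph{Sampling from a perturbation.}
If the MAP labelings of all $(1,2)$-perturbations agree on an efficiently testable property, then $\alpha$-expansion decides that property \citep{LSV21}. The corresponding statement for Gibbs distributions is false unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In the next theorem, $k$ is part of the input.

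\begin{theorem}\label{thm:hard}
Fix $1<\gamma<3$. Given an FPM with polynomially bounded parameters and an event $\mathcal A$ decidable in polynomial time, it is NP-hard to distinguish two cases:
\begin{itemize}
\item $\mathcal A$ has probability at least $0.99$ under every $(1,\gamma)$-perturbation;
\item $\mathcal A$ has probability at most $0.01$ under every $(1,\gamma)$-perturbation.
\end{itemize}
Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time sampler is always within total variation distance $1/3$ of a mixture of these Gibbs distributions.
\end{theorem}

We use the following result of \citet{Fei98}, in the form given by \citet{FLT04}. For every $\vartheta>0$, given sets $S_1,\dots,S_k$ of size $s$ that cover a universe $U$ of size $n_0=ms$, it is NP-hard to distinguish these cases:
\begin{itemize}
\item[] \textsc{Yes}: some $m$ of the sets partition $U$.
\item[] \textsc{No}: for all $j\le m/\vartheta$, any $j$ of the sets cover at most $(1-e^{-j/m}+\vartheta)n_0$ elements.
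\end{itemize}
Their statement has $(1-1/m)^j$ in place of $e^{-j/m}$. The difference is at most $1/m$, and instances with bounded $m$ are easy.

Increasing $\gamma$ slightly, we may assume that it is rational. Put $g=\gamma^2(3-\gamma)/(6\gamma-2)\in(0,1/2]$ and $\vartheta=g/72$. Call a partition of $U$ \emph{spread} if its parts obey the coverage bound of the \textsc{No} case.

\begin{lemma}\label{lem:spread}
Let $X_1,\dots,X_k$ be a spread partition with parts of size at most $s$. For all weights $\lambda\in[1,\gamma]^U$,
\[
\sum_i\lambda(X_i)^2\le\frac{\lambda(U)^2}{m}-\frac g2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\delta=g/(216n_0^3)$ and $J=\lceil24k(n_0\log k+10)/(\delta^2g)\rceil$. The nodes are the elements of $U$ and $J$ hidden nodes. Each hidden node has zero node costs and is joined to every element by an edge of weight $\delta$. An element $u$ has cost $0$ for label $i$ if $u\in S_i$, and cost $\lceil3J\delta+\log(200n_0k)\rceil$ otherwise.

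Call a labeling of $U$ \emph{valid} if it pays no node cost. Under any perturbation, each element pays a cost with conditional probability at most $1/(200n_0)$. So a sample is valid with probability at least $0.995$. Let $X_i$ be the set of elements with label $i$, and let $\mathcal A$ be the event that this partition is not spread. It can be tested by sorting the sizes. In the \textsc{No} case every valid labeling is spread, so $\Pr[\mathcal A]\le0.005$.

In the \textsc{Yes} case, fix a perturbation, and consider a hidden node whose edges have weights $\delta\lambda_u$. Up to a constant factor, summing over its label contributes
\[
\sum_ie^{\delta\lambda(X_i)}=k+\delta\lambda(U)+\frac{\delta^2}{2}\sum_i\lambda(X_i)^2+\mathrm{rem},\qquad 0\le\mathrm{rem}\le(3\delta n_0)^3=\frac{\delta^2g}{8}.
\]
This sum is at most $3k$. The labeling given by the exact cover has $\sum_i\lambda(X_i)^2\ge\lambda(U)^2/m$, by Cauchy--Schwarz. By Lemma~\ref{lem:spread}, the contribution to a valid spread labeling is at most $1-\delta^2g/(24k)$ times the contribution to the exact cover. Multiplying over the $J$ hidden nodes, each valid spread labeling of $U$ has probability at most $k^{-n_0}e^{-10}$. Thus $\Pr[\mathcal A]\ge0.995-e^{-10}>0.99$.
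\end{proof}

\section{CONCLUSION}

The factor 2 that makes MAP inference tractable in Ferromagnetic Potts Models also suffices for the partition function, and expansion moves achieve it at every temperature. Exact sampling from a perturbation needs a factor of at least 3.

Our running times have very large exponents, so the algorithm is not practical as stated. Two questions remain open. The first is whether Theorem~\ref{thm:Z}(b) holds in polynomial time. The second is whether some constant factor of perturbation allows exact sampling.

\appendix
\section{Supplementary Material}

\subsection{Proofs of Lemmas \ref{lem:exp} and \ref{lem:gum}}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Obtain $f_i$ from $f$ by assigning label $i$ to $g^{-1}(i)$. The sum $\sum_i(Q(f_i)-Q(f))$ is at least $-k\delta$. The node costs contribute $c(g)-c(f)$ to this sum. An edge $e\notin E_g$ is affected by one move and contributes $-w_e\mathbf 1[e\in E_f]$. An edge $e\in E_g$ is affected by two moves and contributes at most $2w_e-w_e\mathbf 1[e\in E_f]$. Adding these terms proves the lemma.
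\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gum}]
Up to a common scale, the variables $e^{-\xi(i)}/p_i$ are independent exponentials with rates $p_i$. This gives the first two claims. The entropy identity follows by taking the expectation of the maximum.

Both labels equal $i$ whenever $\xi(i)+\log\min(p_i,p'_i)$ exceeds $\xi(j)+\log\max(p_j,p'_j)$ for every $j\ne i$. This has probability at least $\min(p_i,p'_i)/\sum_j\max(p_j,p'_j)$. With $d=\|p-p'\|_1/2$, the sum over $i$ is $(1-d)/(1+d)\ge1-2d$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:roots}}

\begin{proof}
Call a nonempty set $X$ \emph{light} if $w(\partial X)<\Lambda$. The set $V$ is light. Let the blocks be the inclusion-minimal light sets. If two distinct blocks $X$ and $X'$ met, then $X\setminus X'$ and $X'\setminus X$ would be nonempty proper subsets of them. But
\[
w(\partial(X\setminus X'))+w(\partial(X'\setminus X))\le w(\partial X)+w(\partial X')<2\Lambda,
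\]
so one of these subsets would be light. Hence the blocks are disjoint.

A set $R$ satisfies (i) exactly when it meets every block, and (i) can be tested with minimum cuts. Start from $R=V$ and delete nodes as long as (i) is preserved. This leaves exactly one root in each block.

Let $X$ be a nonempty proper subset of a block $C$. The edges between $X$ and $C\setminus X$ have weight
\[
\tfrac12\bigl(w(\partial X)+w(\partial(C\setminus X))-w(\partial C)\bigr)\ge\Lambda/2 .
\]
This proves (ii).

For (iii), contract $R$ to one node, and replace each edge $e$ by two opposite arcs of capacity $w_e/\Lambda$. By (i), every nonempty set avoiding the contracted node has incoming capacity at least 1. The branching theorem of \citet{Edm73} then gives a distribution on spanning arborescences that uses each arc with probability at most its capacity. Such a distribution can be computed in polynomial time \citep{GM98}. Undoing the contraction gives $F$.
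\end{proof}

\subsection{Proof of Lemma \ref{lem:upper}}

\begin{proof}
Fix the batches, and let $R_j$ be the set of roots in batch $j$. For a labeling $x$ of some of the roots, let $Z_x$ be the sum of $e^{-\psi(\sigma)}$ over its extensions $\sigma$. We bound the error from the forests, the tables and the batches in turn.

\emph{Forests.} Let $\Phi'_b(\sigma)$ be the sum over $v\notin R$ in the reward. For labels $i\ne i'$,
\[
\E\,e^{\theta\zeta(i)-\theta\zeta(i')}=\Gamma(1-\theta)\Gamma(1+\theta)\le\frac1{1-\theta}\le e^K,
\]
because $\Gamma\le1$ on $[1,2]$. Independence over $v$ gives $\E\,e^{\Phi'_b(\sigma)}\le1$ for every fixed $\sigma$. For $x\in[k]^R$, put
\[
W_b(x)=\max_{\sigma:\,\sigma_R=x}\bigl[\Phi'_b(\sigma)-\psi(\sigma)\bigr]-\log Z_x,\qquad \Delta_0=\max_x\avg_bW_b(x).
\]
Then $\E\,e^{W_b(x)}\le1$. Independence over $b$ gives $\E\,e^{B\Delta_0}\le k^n$, so $\E\Delta_0\le(n\log k)/B$.

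\emph{Tables.} A \emph{rule} is a map $h:[M]\to[k]$. Let $p_h$ be the law of $h(m)$ for uniform $m$. Then
\[
\avg_m\xi_r^m(h(m))-H(p_h)\le\avg_m\max_i\bigl[\xi_r^m(i)+\log p_h(i)\bigr].
\]
Let $\Upsilon_r$ be the maximum of the right side over all rules. There are at most $(M+1)^k$ possible laws $p_h$. For each one, the right side is an average of $M$ independent mean-zero Gumbel variables. Such a variable has log moment generating function at most $2s^2$ for $0\le s\le1/2$. The usual maximal inequality therefore gives $\E\Upsilon_r\le\sqrt{8k\log(M+1)/M}$ when $M\ge2k\log(M+1)$.

\emph{Batches.} Let $\delta=\eta/(16T)$. Fix a batch $j$, a labeling $x$ of the earlier batches, and a rule $h_r$ for each $r\in R_j$. For $\mathbf m\in[M]^{R_j}$, set $y_r=h_r(\mathbf m_r)$ and
\[
X(\mathbf m)=\sum_{r\in R_j}\xi_r^{\mathbf m_r}(y_r)+\log\Bigl(\frac{Z_{x,y}}{Z_x}+\delta k^{-n}\Bigr).
\]
For uniform $\mathbf m$, the law of $y$ is the product of the $p_{h_r}$. The arguments of the logarithm sum over $y$ to at most $1+\delta$. By Gibbs' inequality, the mean of the logarithm is at most $\delta-\sum_rH(p_{h_r})$. Thus
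\[
\avg_{\mathbf m}X(\mathbf m)\le\delta+\sum_{r\in R_j}\Upsilon_r .
\]

As $a_j$ ranges over $[B]$, the vectors $(m_r(a_j))_{r\in R_j}$ are $B$ independent uniform samples of $\mathbf m$. Let $\Delta_j$ be the largest excess of the sample mean of $X$ over its true mean, among the at most $k^{n(M+1)}$ choices of $x$ and the rules. Given the tables, $X$ lies in an interval of length at most $2n\max|\xi_r^m(i)|+n\log k+\log(2/\delta)$. Hoeffding's maximal inequality, followed by an expectation over the tables, gives
\[
\E\Delta_j=O\Bigl(\bigl(n\log(nMk)+\log(1/\delta)\bigr)\sqrt{nM(\log k)/B}\Bigr).
\]

\emph{Combining the errors.} Take any lifted labeling $f$. Fix $a_1,\dots,a_T$, which determines the root labels $x$. Then
\[
\avg_b\bigl[\Phi'_b(f^a)-\psi(f^a)\bigr]\le\log Z_x+\Delta_0 .
\]
Now average over $a_T,a_{T-1},\dots,a_1$ in turn. Once $a_1,\dots,a_{j-1}$ are fixed, so are the labels $x$ of the earlier batches. The labels of the copies $(r,a_1,\dots,a_{j-1},m)$ define a rule for each $r\in R_j$, with arbitrary values at unused indices $m$. So the average over $a_j$ of $\log Z_{x,y}$ plus the rewards of batch $j$ is at most $\log Z_x+\Delta_j+\delta+\sum_{r\in R_j}\Upsilon_r$. At the end we obtain
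\[
\avg_a\bigl[\Phi_a(f^a)-\psi(f^a)\bigr]\le\log\sum_\sigma e^{-\psi(\sigma)}+T\delta+\sum_{r\in R}\Upsilon_r+\sum_{j=0}^T\Delta_j .
\]
The right side does not depend on $f$. Choose $M$ so that $\sum_r\E\Upsilon_r\le\eta/16$, and then $B$ so that $\sum_j\E\Delta_j\le\eta/8$. Both can be taken polynomial and independent of $\psi$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lower}}

\begin{proof}
Let $\widehat Q'$ be the lifted energy with all edge weights, including the penalties $K$, multiplied by $\gamma_k$. By Lemma~\ref{lem:exp}, or by optimality if $k=2$, we have $Y\ge-\widehat Q'(g)-\eta/4$ for every lifted labeling $g$. We construct a suitable $g$. It is used only in the analysis.

Fix the batches. Each scenario sees independent Gumbel vectors $(\xi_r)_{r\in R}$ and an independent pair $(F,\zeta)$. We describe a randomized map from this noise to a labeling $\tilde\sigma$, such that $\tilde\sigma_r$ is a deterministic function of $\xi_r$ and the vectors of earlier batches. Applying the map in every scenario labels the shared copies consistently. By linearity of expectation, it suffices to analyze one scenario. Let $\rho$ be the law of the labeling in the statement.

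\emph{Step 1: the roots.} Order the roots by batch, with a fixed order inside each batch. Define in turn
\[
\sigma_r=\mathcal G(P_r,\xi_r),\qquad\tau_r=\mathcal G(\tilde P_r,\xi_r).
\]
Here $P_r$ is the $\mu^*$-law of the label of $r$ given $\sigma$ on all earlier roots, and $\tilde P_r$ is its law given $\sigma$ on the earlier batches. Then $\sigma_R$ has the required law. The label $\tau_r$ has the same marginal law as $\sigma_r$, and it depends only on $\xi_r$ and earlier batches. Conditioning reduces entropy, so
\[
\sum_r\E\,\xi_r(\tau_r)=\sum_r\E H(\tilde P_r)\ge H(\sigma_R).
\]

\emph{Step 2: the other nodes.} Order $V\setminus R$ so that parents in $F$ precede their children. Put $\sigma_v=\mathcal G(P_v,\zeta_v)$, where $P_v$ is the $\rho$-law of the label of $v$ given all values of $\sigma$ chosen so far. Given $F$, the labeling $\sigma$ has law $\rho$. The label of the parent of $v$ is independent of $\zeta_v$, so $\E\,\zeta_v(\sigma_{\pa(v)})=0$. By Lemma~\ref{lem:gum} and the chain rule, the forest noise gives $\sigma$ an expected reward of $\theta H(\sigma\mid\sigma_R)$.

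An edge $e$ has total weight $\gamma_k(w_e+K\mathbf 1[e\in F])$. By Lemma~\ref{lem:roots}(iii), its mean is at most $\gamma'w_e$, where
\[
\gamma'=\gamma_k(1+2K/\Lambda)\le\gamma_k+\eps/4 .
\]
Since $\sigma$ is independent of $F$, it pays at most $\gamma'\E\,w(E_\sigma)$ for edges in expectation.

\emph{Step 3: repair.} We now change the root labels from $\sigma_r$ to $\tau_r$. If $\tau_r=i\ne\sigma_r$, replace $\sigma$ on the whole block $C_r$ by a fresh draw from the conditional law of $\sigma_{C_r}$ given $(F,\zeta)$ and the event $\{\sigma_r=i\ne\tau_r\}$. Call the result $\tilde\sigma$. It satisfies $\tilde\sigma_r=\tau_r$ for every root.

The events $\{\tau_r=i\ne\sigma_r\}$ and $\{\sigma_r=i\ne\tau_r\}$ are equally likely, since $\tau_r$ and $\sigma_r$ have the same law. Both are independent of $(F,\zeta)$. Hence $(\tilde\sigma_{C_r},F,\zeta)$ has the same law as $(\sigma_{C_r},F,\zeta)$. The repair therefore preserves the expectation of each node cost, each forest noise term, and the cost of each edge inside a block. Any other edge can change only if it lies in $\partial C_r$ for some $r$ with $\tau_r\ne\sigma_r$, and that event is independent of $F$. Writing $d_r=w(\partial C_r)$, we conclude that
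\begin{equation}\label{eq:repair}
-\E\,\widehat Q'(g)\ge H(\sigma_R)+\theta H(\sigma\mid\sigma_R)-\E\,c(\sigma)-\gamma'\E\,w(E_\sigma)-\gamma'\sum_rd_r\Pr[\tau_r\ne\sigma_r].
\end{equation}

\emph{Step 4: the cost of repair.} We average the last term over the batches. It depends only on the law of the root labels, so in this step we take $\sigma\sim\mu^*$. Fix $r$. Let $\pi$ be the Gibbs distribution of the model $(c^*,tw)$ restricted to $C_r$, with the edges of $\partial C_r$ deleted. Put $A=e^{3\Lambda}$. Since $td_r\le3\Lambda$, the law of $\sigma_{C_r}$ given any labels outside $C_r$ has density between $1/A$ and $A$ with respect to $\pi$. Let $\pi_i$ be the $\pi$-probability that $r$ has label $i$, and let $p_r=1-\max_i\pi_i$.

Fix the batches of the other roots. For $0\le j\le T$, let $\mathcal M_j(i)$ be the probability that $\sigma_r=i$ given the labels of the other roots in batches up to $j$. This is a martingale with values in $[0,A\pi_i]$. Its increments are orthogonal, so Cauchy--Schwarz gives
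\[
\frac1T\sum_{j=1}^T\E\bigl|\mathcal M_j(i)-\mathcal M_{j-1}(i)\bigr|\le\frac{A\pi_i}{\sqrt T}.
\]
If $j(r)=j$, then $\tilde P_r=\mathcal M_{j-1}$, and $P_r-\tilde P_r$ is a conditional expectation of $\mathcal M_j-\mathcal M_{j-1}$. The coordinates of this increment sum to zero. Its $\ell_1$ norm is thus at most twice the contribution of the labels other than the mode of $(\pi_i)$. Since $j(r)$ is uniform, Lemma~\ref{lem:gum} and Jensen's inequality give
\begin{equation}\label{eq:stale}
\Pr[\tau_r\ne\sigma_r]\le\frac{2Ap_r}{\sqrt T}.
\end{equation}

Now take an edge of $\partial C_r$ with endpoint $v$ outside $C_r$. The density bound gives $\Pr[\sigma_r\ne\sigma_v]\ge p_r/A$. When $\sigma_r\ne\sigma_v$, either this edge is cut or $\sigma$ is not constant on $C_r$. Sum over $\partial C_r$ with weights $w$, and apply Lemma~\ref{lem:roots}(ii):
\begin{align*}
\frac{d_rp_r}{A}&\le\E\,w(E_\sigma\cap\partial C_r)+d_r\Pr[\sigma\text{ is not constant on }C_r]\\
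&\le\E\,w(E_\sigma\cap\partial C_r)+2\,\E\,w(E_\sigma\cap E(C_r)),
\end{align*}
where $E(C_r)$ is the set of edges inside $C_r$. The blocks are disjoint, so $\sum_rd_rp_r\le2A\kappa^*$. By \eqref{eq:stale}, the last term of \eqref{eq:repair} has magnitude at most $12A^2\kappa^*/\sqrt T\le\eps\kappa^*/4$. The lemma follows from $H(\sigma)=H(\sigma_R)+H(\sigma\mid\sigma_R)$.
\end{proof}

\end{document}
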